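# Collecting the ELBO Binding Price: A One-Pass Filter and a Matching Statistical-Query Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian belief over last-layer weights can predict better than the posterior, and the difference is the price of the ELBO's binding. We determine how much of that price a learner can be sure to collect. Fix a regular likelihood, a compact family of true conditional laws, and a bound on the belief's output moments. Let the $H$ features have any distribution. The answer is one number $\beta$, a constrained channel capacity that we call the *blind capacity*. A one-pass filter using $O(H^2)$ operations per observation comes within $\beta+\varepsilon$ nats of the belief from $O_\varepsilon(H)$ observations. No statistical-query learner making at most $2^{H^c}$ queries, at the accuracy of $H^{3/2-2c}$ observations, can guarantee $\beta-\varepsilon$. With unlimited computation, $O(H/\varepsilon^2)$ observations suffice to come within $\varepsilon$. When the belief represents the truth exactly, $\beta=0$ for Gaussian and Poisson likelihoods. For Bernoulli likelihoods $\beta$ tends to $\log 2$, its largest possible value, as the logit range grows. For Gaussian regression over a large enough range, an arbitrarily small representation error can make $\beta$ arbitrarily large.

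## 1 Introduction

A weight belief trained by the ELBO approximates a posterior. Under misspecification its predictive can be much worse than the best one in its family (Masegosa, 2020; Morningstar et al., 2022). Procházka (2026) traces this loss to one term of the ELBO, the *binding*, and prices it at the last layer. As leverage vanishes, the bound belief predicts like a point estimate, the *plug-in*, while a free belief can place variance where the residuals call for it.

That price is a difference of population risks. To collect it, a learner must fit a covariance with order $H^2$ entries, and the log score it would use is not convex. It remains to find *how many* observations this takes, *how much* of the price an efficient learner can recover, and *which* likelihoods let it recover everything.

We answer through a game played on a single observation. Nature draws the belief's output mean and covariance $(m,V)$ at random and then draws a label. Call the mixture *blind* if the conditional expectation of $(m,mm^\top,V)$ given the label is constant. The blind capacity $\beta$ is the most that a belief can gain, on a blind mixture, over the best predictive that ignores the features.

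The learner's side of the game gives the update rule of a filter that loses at most $\beta+\varepsilon$ nats. Nature's side gives problems on which statistical-query learners lose at least $\beta-\varepsilon$. The two bounds meet for sample sizes $H\ll N\le H^{3/2-2c}$, where a learner with unlimited computation loses nothing in the limit.

The value of $\beta$ separates the standard heads. If some belief with bounded output moments represents the truth, the Gaussian and Poisson prices can be collected in full, at the arithmetic cost of a Kalman filter. For classification, statistical-query learners can be held to almost the score of a coin toss on labels that a belief predicts almost perfectly.

**Contributions.** Log-determinant mirror descent, minimax duality and hidden-subspace lower bounds are known tools (Section 4). What is new is that they meet at an exact risk.

- **(i)** The blind capacity, with matching upper and statistical-query lower bounds for every regular likelihood and any fixed number of outputs (Theorem 1).
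- **(ii)** A filter that attains it, with a guarantee that also holds for data in arbitrary order (Proposition 1).
- **(iii)** Zero capacity for representable Gaussian and Poisson heads, at a rate that is optimal up to a logarithm for $4H\le N\le H^3/16$ (Corollary 1).
- **(iv)** Capacity tending to $\log2$ for Bernoulli heads, and unbounded capacity for nearly representable Gaussian noise (Corollaries 2 and 3).

Throughout, the features are fixed and the belief's output moments are bounded. Proofs are in Appendix B.

## 2 The Blind Capacity of a Likelihood

Let $p(y\mid f)$ be a likelihood with output $f=W\psi\in\mathbb R^K$ and features $\psi\in\mathbb R^H$. A *belief* $q$ is any Gaussian law of $W$, with covariance of any rank. At each input it gives the output a mean and covariance $\theta_q(\psi)=(m,V)$, and it predicts with

$$P_\theta(y)=\int p(y\mid f)\,\mathcal N(\mathrm df;m,V).$$

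For $K=1$ we write $v$ for $V$. Fix a range $b>0$ and put

$$\Theta=\{(m,V):V\succeq0,\ |m|^2+\operatorname{tr}V\le b^2\}.$$

Write $P_0$ for the predictive at $\theta=(0,0)$.

### 2.1 Truths and Regret

The truth need not be the belief's predictive. We describe the allowed combinations of the two by *types*.

**Definition 1 (Family, problem, regret).** A *family* is a compact metric space $\Omega$ of types, with a continuous map $\theta:\Omega\to\Theta$ and label densities $Q_\omega$ that are continuous in $L^1$. Writing $\mathbb E_\omega$ for expectation under $Q_\omega$, we require:

- **(R1)** The representation gap $r(\omega)=\mathrm{KL}(Q_\omega\|P_{\theta(\omega)})$ is bounded, and it vanishes for at least one type.
- **(R2)** On $\Theta$, $P_\theta>0$ and $|\log P_\theta(y)-\log P_{\theta'}(y)|\le G(y)|\theta-\theta'|$, where $\sup_\omega\mathbb E_\omega G^2<\infty$.

A *problem* of width $H$ is a belief $q$ and a joint law of $(\psi,\omega,y)$ such that $\theta(\omega)=\theta_q(\psi)$ and $y\mid\psi,\omega\sim Q_\omega$. The law of $\psi$ is otherwise arbitrary. The *regret* of a conditional density $\hat p$ is

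$$\operatorname{Reg}(\hat p)=\mathbb E\log\frac{P_{\theta_q(\psi)}(y)}{\hat p(y\mid\psi)}.$$

The learner knows the family and sees independent copies of $(\psi,y)$. It may output any conditional density.

The *representable family* has $\Omega=\Theta$ and $Q_\theta=P_\theta$. At the other extreme, for a finite label set, one can take all pairs of a point of $\Theta$ and a label law. Nothing is then assumed about the data.

When $q$ is the best belief, the regret of the best plug-in is the limiting binding price of Procházka (2026), except that here the mean is learned as well.

### 2.2 Blind Mixtures

For a probability measure $\nu$ on $\Omega$, draw $\omega\sim\nu$ and $y\sim Q_\omega$. Let $Q_\nu$ be the law of $y$. It is the best predictive that ignores the features, and the belief's gain over it is

$$\Delta(\nu)=\mathbb E\log\frac{P_{\theta(\omega)}(y)}{Q_\nu(y)}=I(\omega;y)-\mathbb E\,r(\omega).$$

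**Definition 2 (Blind capacity).** A mixture $\nu$ is *blind* if $\mathbb E[(m,mm^\top,V)\mid y]$ is almost surely constant. The blind capacity of the family is

$$\beta=\sup_{\nu\text{ blind}}\big\{I(\omega;y)-\mathbb E\,r(\omega)\big\}.\tag{1}$$

Point masses are blind, so $\beta\ge0$ by (R1). It is finite by (R2), and it does not depend on $H$ or $N$. For the representable family it is the Shannon capacity of the channel $\theta\mapsto P_\theta$ over blind input laws.

## 3 The Collectable Price at the Last Layer

### 3.1 The Price

A *statistical-query learner* (Kearns, 1998) adaptively chooses functions $\chi(\psi,y)\in[-1,1]$. For each it receives some number within a given tolerance of $\mathbb E\chi$. Tolerance $N^{-1/2}$ is the accuracy of an average over $N$ observations. The model covers moment methods and gradient methods run on such inexact averages.

**Theorem 1 (The collectable price).** *Fix a likelihood, a range, a family with blind capacity $\beta$, and $\varepsilon>0$. The constants below do not depend on $H$, $N$ or the problem.*

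**(a)** *(One pass.) For $N\ge4H$, a randomised one-pass learner using $O(NH^2)$ arithmetic operations satisfies, on every problem,*

$$\mathbb E\operatorname{Reg}(\hat p)\le\beta+\varepsilon+C_\varepsilon\sqrt{\frac{H\log(N/H)}N}.$$

**(b)** *(Statistical queries.) Let $0<c<1/4$. For all large $H$ there is a random problem with the following property. Every learner making at most $2^{H^c}$ queries of tolerance $H^{-3/4+c}$ can be given valid answers such that, with probability at least $1-\varepsilon$,*

$$\operatorname{Reg}(\hat p)\ge\beta-\varepsilon.$$

*If the likelihood is log-concave in $f$, every plug-in also has regret at least $\beta-\varepsilon$ on these problems.*

**(c)** *(Unlimited computation.) Maximising the predictive log score over all beliefs, with output moments clipped to $\Theta$, gives $\mathbb E\operatorname{Reg}(\hat p)\le C\sqrt{H/N}$ on every problem.*

By (c), the whole price is statistically available once $N\gg H$, although the covariance has order $H^2$ entries. By (a), all but $\beta$ of it can be collected in one pass. By (b), the remaining $\beta$ can stay beyond statistical queries up to the accuracy of almost $H^{3/2}$ observations.

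The hard problems have a simple reading. The positivity criterion of Procházka (2026) correlates one function of the label, the overdispersion score, with $\psi\psi^\top$. In the problems of (b), *every* function of the label is uncorrelated with $\psi$ and $\psi\psi^\top$.

### 3.2 The Filter

Let $u$ run over the vectors $e_i+e_j$ with $1\le i\le j\le K$, and put

$$\varphi(\theta)=\big((u^\top m)^2,\ (u^\top m+1)^2,\ u^\top Vu\big)_u\in[0,R]^J,$$

where $J=3K(K+1)/2$ and $R=(2b+1)^2$. Write $\varphi(\omega)$ for $\varphi(\theta(\omega))$.

The vectors $\varphi$ and $(m,mm^\top,V)$ are affine functions of each other. A mixture is therefore blind exactly when $\mathbb E[\varphi\mid y]$ is constant. With $\bar\psi=(1,\psi)\in\mathbb R^d$ and $d=H+1$, every belief has matrices $A_j^\star\succeq0$ such that

$$\varphi_j(\theta_q(\psi))=\bar\psi^\top A_j^\star\bar\psi.\tag{2}$$

The next lemma assigns a prediction and a correction to every guess $\tau$ of $\varphi$. Whenever the prediction loses more than $\beta+\varepsilon$, the correction points on average towards the true value.

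**Lemma 1 (Update rule).** *For every $\varepsilon>0$ there is a constant $M\ge1$ and, for each $\tau\in[0,\infty)^J$, a density $p_\tau$ and a function $g_\tau(y)\in\mathbb R^J$, such that $|g_{\tau,j}(y)|(1+\tau_j)\le M$ and*

$$\mathbb E_\omega\log\frac{P_{\theta(\omega)}(y)}{p_\tau(y)}\le\beta+\varepsilon+\big\langle\mathbb E_\omega g_\tau,\ \varphi(\omega)-\tau\big\rangle\qquad\text{for all }\omega.\tag{3}$$

*On $[0,2R]^J$ the rule is a finite table. Outside that cube it is given by a formula.*

The table depends only on the family and $\varepsilon$, and we count a lookup as one operation.

**Definition 3 (Filter).** Choose a step $0<\eta\le1/(2M)$ and start $J$ matrices at $A_j=A_0\succ0$. At each observation:

1. Compute $\tau_j=\bar\psi^\top A_j\bar\psi$ and predict $p_\tau$.
2. Observe $y$ and set $A_j^{-1}\leftarrow A_j^{-1}-\eta\,g_{\tau,j}(y)\,\bar\psi\bar\psi^\top$.

By the Sherman–Morrison formula a step costs $O(H^2)$. It has the form of a conjugate precision update, with a signed weight that depends on the label.

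**Proposition 1 (Any order).** *Fix a belief $q$. Let $(\psi_n,\omega_n)$ be chosen arbitrarily, possibly in reaction to the past, subject to $\theta(\omega_n)=\theta_q(\psi_n)$. Given these and the past, let $y_n\sim Q_{\omega_n}$. For every $\gamma\in(0,1]$, the filter's predictions $p_n$ satisfy*

$$\begin{aligned}\mathbb E\sum_{n=1}^N\log\frac{P_{\theta(\omega_n)}(y_n)}{p_n(y_n)}\le{}&N(\beta+\varepsilon)+\sum_{j=1}^J\frac{\operatorname{tr}(A_0^{-1}A_j^\star)+d\log(1/\gamma)}\eta\\&+J\eta M^2N+J\gamma M\,\mathbb E\sum_{n=1}^N\bar\psi_n^\top A_0\bar\psi_n.\end{aligned}\tag{4}$$

### 3.3 The Instances

All instances below have $K=1$.

**Corollary 1 (Gaussian and Poisson instances: the whole price).** *Take the representable family for the Gaussian likelihood with variance $\sigma^2>0$, or for the Poisson likelihood with log link. At every range $b$:*

**(a)** *We have $\beta=0$. For $N\ge4H$, a filter that predicts with heads $P_\theta$ attains $\mathbb E\operatorname{Reg}\le C\sqrt{H\log(N/H)/N}$.*

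**(b)** *For $4H\le N\le H^3/16$, every learner has $\mathbb E\operatorname{Reg}\ge C^{-1}\sqrt{H/N}$ on some problem.*

Here $\sigma^2$ is only a floor, since a constant feature lets the belief carry any further homoscedastic noise within the range.

**Corollary 2 (Bernoulli instance: almost none of it).** *For the representable family of the logistic or probit likelihood, $\beta\to\log2$ as $b\to\infty$.*

A fair coin has regret at most $\log2$ on every binary problem, so this limit is the largest possible.

**Corollary 3 (Nearly representable noise).** *Take the Gaussian likelihood and any $\Delta_1,\delta>0$. There is a range $b$ and a finite family of centred Gaussian truths with $\beta>\Delta_1$. Theorem 1(b) holds, with regret at least $\Delta_1$, on problems where $\Pr(r=0)\ge1-\delta$ and $\mathbb E\,r\le\delta$.*

## 4 Related Work

**The ELBO and the predictive score.** Direct training of a belief's predictive appears in Sheth and Khardon (2020) and Jankowiak et al. (2020). McLatchie et al. (2025) show, under regularity conditions, that the exact minimiser of such an objective approaches the best model average at rate $N^{-1/2}$ up to logarithms. The binding and its population price are due to Procházka (2026). Theorem 1(c) is a statement of the same statistical kind, proved by the standard convex-hull argument (Bartlett and Mendelson, 2002). Parts (a) and (b) concern what can be computed.

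**Quadratic variance heads.** The Gaussian head is the random-coefficient model of Hildreth and Houck (1968). Baby et al. (2023) estimate it from nearly linearly many observations when the features are Gaussian and the covariance has rank one. Weltz et al. (2023) allow any covariance and obtain uniform error bounds from order $H^2$ designed observations. Corollary 1 bounds the average log score for any rank and any feature law, and it includes counts.

**Conditional moments and hardness.** For Gaussian features, conditional moments given the label determine the sample exponent of efficient learning in index models (Damian et al., 2024, 2025; Diakonikolas et al., 2025). Theorem 1 instead determines a limiting risk in nats, for arbitrary features and unrestricted rank.

Our embedding is the hidden-subspace construction of Diakonikolas, Kane and Stewart (2017). Its extension to singular laws is due to Diakonikolas, Kane, Ren and Sun (2023). We prove the version we need by a tensor-power argument related to Brennan et al. (2021). An earlier gap ending at $H^{3/2}$, for agnostic learning of sparse halfspaces, is in Daniely et al. (2013). The pattern in which an obstruction to a convex method becomes a matching hard instance is familiar from Raghavendra (2008).

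**Filters and duality.** Log-determinant mirror descent is used by Davis et al. (2007) and Christiano (2014). Choosing a prediction and a gradient estimate jointly through a minimax theorem follows Lattimore and György (2021). Globus-Harris et al. (2023) give a related condition under which calibration against a test class implies optimal prediction. We know of no earlier result that identifies (1) as the common value of an efficient upper bound and a computational lower bound.

## 5 Conclusion

At fixed features and bounded output moments, linearly many observations make the binding price statistically available. One pass collects all of it except the blind capacity, and statistical queries cannot guarantee more at the accuracy of $H^{3/2-2c}$ observations. The capacity vanishes for representable Gaussian and Poisson heads and approaches the entire label entropy for Bernoulli heads.

The lower bound holds for statistical-query learners and is not a statement about all polynomial-time algorithms. Lattice methods, for example, escape such bounds on some discrete laws (Zadik et al., 2022). The filter is analysed with samples, and its constant $C_\varepsilon$ comes from compactness. The risk attainable beyond $H^{3/2}$ observations remains open, as does the case of learned features.

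## Appendix A Background

The proofs use four known facts.

**(F1) Minimax** (Fan, 1953). Let $F(\nu,z)$ be continuous and affine in $\nu$ on a compact convex set, and convex in $z$ on a convex set. Then $\inf_z\max_\nu F=\max_\nu\inf_zF$, with $-\infty$ allowed.

**(F2) Donsker–Varadhan.** $\mathrm{KL}(Q\|P)=\sup_h\{\mathbb E_Qh-\log\mathbb E_Pe^h\}$, where $h$ ranges over *simple* functions, those with finitely many values.

**(F3) Hermite polynomials** (see Janson, 1997, for the Gaussian identities). Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^D$.

- Cramér's inequality gives $|h_\alpha(t)|\le2^De^{|t|^2/4}$.
- For standard Gaussian $z$, $\mathbb E\,h_\alpha(st+\sqrt{1-s^2}\,z)=s^{|\alpha|}h_\alpha(t)$.
- Let $x$ be standard Gaussian and let $U,U'$ have $D$ orthonormal columns. If $f$ is a combination of the $h_\alpha$ with $|\alpha|=k$, then $|\mathbb E f(U^\top x)f(U'^\top x)|\le\|U^\top U'\|^k\|f\|_2^2$. Parts of different degrees are uncorrelated.

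**(F4) Rademacher averages.** Let $\epsilon_n,\epsilon_{nk}$ be independent signs. If $|a_n(q)-a_n(q')|\le|c_n(q)-c_n(q')|$ for vector-valued $c_n$, then (Maurer, 2016)

$$\mathbb E\sup_q\sum_n\epsilon_na_n(q)\le\sqrt2\,\mathbb E\sup_q\sum_{n,k}\epsilon_{nk}c_{nk}(q).$$

Over affine halfspaces $S\subset\mathbb R^H$, the entropy bound for VC classes (van der Vaart and Wellner, 1996) gives

$$\mathbb E\sup_S\sum_n\epsilon_nG_n\mathbf 1_S(\psi_n)\le C\Big(H\sum_nG_n^2\Big)^{1/2}.$$

## Appendix B Proofs

Constants $C$ may change from line to line and never depend on $H$ or $N$. Put

$$\Delta_0(\omega)=\mathbb E_\omega\log\frac{P_{\theta(\omega)}}{P_0},\qquad\bar\Delta=\sup_\omega|\Delta_0(\omega)|.$$

By (R2) and Cauchy–Schwarz,

$$|\Delta_0(\omega)-\Delta_0(\omega')|\le C|\theta(\omega)-\theta(\omega')|+C\|Q_\omega-Q_{\omega'}\|_1^{1/2}.$$

So $\Delta_0$ is continuous and $\bar\Delta<\infty$. Moreover,

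$$\Delta(\nu)=\mathbb E_\nu\Delta_0-\mathrm{KL}(Q_\nu\|P_0),\qquad I(\omega;y)\le\mathbb E_\nu(r+\Delta_0)<\infty.\tag{5}$$

### B.1 The Filter (Section 3.2)

**Proof of Lemma 1 (Update rule).**

*Step 1, one guess.* Fix $\tau$. For simple functions $h$ and $g$, with values in $\mathbb R$ and $\mathbb R^J$, define

$$F(\nu;h,g)=\int\Big[\Delta_0(\omega)-\mathbb E_\omega h+\log\mathbb E_{P_0}e^h-\langle\mathbb E_\omega g,\varphi(\omega)-\tau\rangle\Big]\nu(\mathrm d\omega).$$

The integrand is continuous in $\omega$. Hence $F$ is continuous and affine on the weakly compact set of probability measures on $\Omega$. It is also convex in $(h,g)$.

By (F2) and (5), minimising over $h$ leaves $\Delta(\nu)-\mathbb E\langle g(y),\varphi-\tau\rangle$. The infimum of this over $g$ is $-\infty$ unless $\mathbb E[\varphi\mid y]=\tau$ almost surely. In that case $\nu$ is blind and the infimum is $\Delta(\nu)\le\beta$.

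By (F1), some pair $(h,g)$ has $\max_\nu F\le\beta+\varepsilon/2$. Taking point masses for $\nu$ gives (3), with $\varepsilon/2$ in place of $\varepsilon$, for $p_\tau=P_0e^h/\mathbb E_{P_0}e^h$ and $g_\tau=g$.

*Step 2, the cube.* Since $g$ is bounded, the same pair satisfies (3) on a ball around $\tau$. Finitely many such balls cover $[0,2R]^J$. Assign to each guess the pair of the first ball containing it. This gives a finite table, on which $|g_{\tau,j}|(1+\tau_j)$ is bounded.

*Step 3, outside the cube.* Take the first $j$ with $\tau_j>2R$. Set $p_\tau=P_0$ and $g_\tau=-(2\bar\Delta/\tau_j)e_j$. Then

$$\langle g_\tau,\varphi-\tau\rangle=2\bar\Delta(1-\varphi_j/\tau_j)\ge\bar\Delta\ge\Delta_0(\omega).$$

So (3) holds even with $\beta+\varepsilon$ replaced by $0$. Also $|g_{\tau,j}|(1+\tau_j)\le3\bar\Delta$. ∎

**Proof of Proposition 1 (Any order).** Fix $j$ and put $A^\gamma=A_j^\star+\gamma A_0$. Consider the potential

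$$\mathcal D(A)=\operatorname{tr}(A^{-1}A^\gamma)-\log\det(A^{-1}A^\gamma)-d\ge0.$$

Since $A^\gamma\succeq\gamma A_0$ and $\gamma\le1$,

$$\mathcal D(A_0)\le\operatorname{tr}(A_0^{-1}A_j^\star)+d\log(1/\gamma).$$

At a given step write $g=g_{\tau,j}(y)$. We have $|\eta g\tau_j|\le\eta M\le1/2$, so the update preserves positive definiteness. The determinant lemma, together with $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, shows that the potential changes by

$$-\eta g\,\bar\psi^\top A^\gamma\bar\psi-\log(1-\eta g\tau_j)\le-\eta g(\varphi_j-\tau_j)+\eta\gamma M\,\bar\psi^\top A_0\bar\psi+\eta^2M^2.$$

Here we used (2). Summing over steps and over $j$ gives, on every sequence,

$$\sum_n\langle g_{\tau_n}(y_n),\varphi(\omega_n)-\tau_n\rangle\le\sum_j\frac{\operatorname{tr}(A_0^{-1}A_j^\star)+d\log(1/\gamma)}\eta+J\eta M^2N+J\gamma M\sum_n\bar\psi_n^\top A_0\bar\psi_n,$$

where $\tau_n$ is the guess at step $n$. This guess is determined before $y_n$ is drawn. Apply (3) conditionally at each step and take expectations to obtain (4). ∎

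### B.2 The Price (Section 3.1)

**Proof of Theorem 1(a) (One pass).**

*Step 1, the starting matrix.* Let $N_0=\lfloor N/2\rfloor$, so that $N_0\ge d$. From the first $N_0$ observations form $S=\sum_n\bar\psi_n\bar\psi_n^\top$. Work in the range of $S$, compressing each $A_j^\star$ to it, and take $A_0=(N_0/d)S^{-1}$. By (2),

$$\operatorname{tr}(A_0^{-1}A_j^\star)=\frac d{N_0}\sum_{n\le N_0}\varphi_j(\omega_n)\le dR.$$

*Step 2, high-leverage inputs.* For a fresh input put $\ell=\bar\psi^\top(S+\bar\psi\bar\psi^\top)^+\bar\psi$. The leverages of $N_0+1$ exchangeable vectors sum to at most $d$, so $\mathbb E\ell\le d/N_0$.

If $\ell>1/2$, predict $P_0$ and make no update. This happens with probability at most $2d/N_0$, at a conditional expected cost of at most $\bar\Delta$.

Otherwise $\bar\psi$ lies in the range of $S$, and $\bar\psi^\top S^{-1}\bar\psi=\ell/(1-\ell)\le2\ell$. Hence $\mathbb E[\bar\psi^\top A_0\bar\psi\,\mathbf 1\{\ell\le1/2\}]\le2$.

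*Step 3, the output.* Run the filter on the next $N_0$ observations. Output the prediction rule in force at a uniformly random step. Its expected regret is the average of the expected regrets of the steps. Applying (4) to the steps with updates, conditionally on all inputs and types, gives

$$\mathbb E\operatorname{Reg}\le\beta+\varepsilon+J\Big[\frac{d(R+\log(1/\gamma))}{\eta N_0}+\eta M^2+2\gamma M\Big]+\frac{2\bar\Delta d}{N_0}.$$

Choose $\gamma=d/N_0$ and $\eta=\sqrt{\gamma\log(e/\gamma)}/(2M)$, which is at most $1/(2M)$. This gives the stated bound. Forming $S$, inverting it on its range and filtering take $O(NH^2+H^3)=O(NH^2)$ operations. ∎

**Proof of Theorem 1(b) (Statistical queries).** We prove the bound $\Delta(\nu)-\varepsilon/2$ for any blind $\nu$. The theorem follows by choosing $\nu$ with $\Delta(\nu)\ge\beta-\varepsilon/2$.

*Step 1, the problems.* Draw $\omega\sim\nu$ and $y\sim Q_\omega$. Let $O$ be an independent, uniformly distributed orthogonal $K\times K$ matrix, and put $Z=V^{1/2}O$. Then $ZZ^\top=V$, and

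$$\mathbb E[Z\mid\omega,y]=0,\qquad\mathbb E[Z_{ik}Z_{jl}\mid\omega,y]=V_{ij}\delta_{kl}/K.$$

By blindness, the conditional mean and covariance of $(m,Z)$ given $y$ are constant. Whitening shows that $(m,Z)$ is an affine function of a bounded vector $t\in\mathbb R^D$, with $D\le K+K^2$ and

$$\mathbb E[t\mid y]=0,\qquad\mathbb E[tt^\top\mid y]=I.\tag{6}$$

Let $U\in\mathbb R^{(H-1)\times D}$ be a uniformly random matrix with orthonormal columns. With $z$ an independent standard Gaussian vector, set

$$x=Ut+(I-UU^\top)z,\qquad\psi=(1,x).$$

Since $t=U^\top x$, both $m$ and $Z$ are linear in $\psi$. For $\zeta\sim\mathcal N(0,I_K)$, the formula $W\psi=m(\psi)+Z(\psi)\zeta$ therefore defines a Gaussian belief with output moments $(m,V)$. So each $U$ gives a problem.

Write $\mathbb D_U$ for its law of $(x,y)$, and put $\mathbb D_0=\mathcal N(0,I)\otimes Q_\nu$.

*Step 2, one query.* We claim that for $|\chi|\le1$ and even $a\le H/C$,

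$$\mathbb E_U(\mathbb D_U\chi-\mathbb D_0\chi)^a\le\big(C(a/H)^{3/4}\big)^a.\tag{7}$$

This is trivial when $D=0$, so assume $D\ge1$.

First replace $t$ by $st+\sqrt{1-s^2}\,z'$, with $0<s<1$ and $z'$ an independent standard Gaussian vector. By (F3), the resulting law has density

$$L_U(x,y)=\sum_\alpha s^{|\alpha|}c_\alpha(y)h_\alpha(U^\top x),\qquad c_\alpha(y)=\mathbb E[h_\alpha(t)\mid y],$$

with respect to $\mathbb D_0$. The coefficients are uniformly bounded because $t$ is bounded. Those of degrees one and two vanish by (6).

Let $U'$ be an independent copy of $U$. Put $\rho=\|U^\top U'\|$ and $\xi=\rho^2/(1-\rho^2)$. In $L^2(\mathbb D_0)$, (F3) gives, uniformly in $s$,

$$|\langle L_U-1,L_{U'}-1\rangle|\le C\sum_{k\ge3}\binom{k+D-1}{D-1}\rho^k\le\frac{C\rho^3}{(1-\rho)^D}\le C\xi^{3/2}(1+\xi)^D.$$

To bound $\xi$, rotate so that $U$ spans the first $D$ coordinates. Let $U'$ span the columns of a Gaussian matrix with top $D\times D$ block $G_1$ and remaining block $G_2$. Then

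$$\xi=\max_{e\ne0}\frac{|G_1e|^2}{|G_2e|^2}\le\|G_1\|_F^2\operatorname{tr}\big((G_2^\top G_2)^{-1}\big).$$

The two factors are independent. Each diagonal entry of the inverse is the reciprocal of a chi-square variable with $H-2D$ degrees of freedom, so its $p$th moment is at most $(H-2D-2p)^{-p}$. Hence $\|\xi\|_p\le Cp/H$ for integers $1\le p\le H/4$ and large $H$. Cauchy–Schwarz now gives

$$\|\xi^{3/2}(1+\xi)^D\|_a\le\|\xi\|_{3a}^{3/2}(1+\|\xi\|_{2Da})^D\le C(a/H)^{3/2}.$$

Applying Cauchy–Schwarz in $L^2(\mathbb D_0^{\otimes a})$,

$$\mathbb E_U\langle\chi,L_U-1\rangle^a=\big\langle\chi^{\otimes a},\mathbb E_U(L_U-1)^{\otimes a}\big\rangle\le\big(\mathbb E\langle L_U-1,L_{U'}-1\rangle^a\big)^{1/2}.$$

This proves (7) for the smoothed law.

Letting $s\to1$ proves (7) for queries that are continuous in $x$, by bounded convergence. Such queries are dense among all queries in $L^1(\mathbb D_0+\mathbb E_U\mathbb D_U)$. On queries bounded by one, the left side of (7) is continuous in that norm. So (7) holds in general.

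*Step 3, all queries.* Take $a=2\lceil H^c\rceil$. Then $(a/H)^{3/4}=o(H^{-3/4+c})$. For large $H$, Markov's inequality gives

$$\Pr_U\big(|\mathbb D_U\chi-\mathbb D_0\chi|>H^{-3/4+c}\big)\le2^{-a}.$$

Fix the learner's internal randomness and answer each query by $\mathbb D_0\chi$. Its queries and its output $\hat p$ then do not depend on $U$.

Put $\Lambda=\log(\hat p(y\mid\psi)/Q_\nu(y))$, and let $\Lambda_\kappa$ be its truncation to $[-\kappa,\kappa]$. Treat $\Lambda_\kappa/\kappa$ as one more query. With probability at least $1-(2^{H^c}+1)2^{-a}=1-o(1)$, all these answers are valid for $\mathbb D_U$.

*Step 4, the regret.* We have $\operatorname{Reg}(\hat p)=\Delta(\nu)-\mathbb D_U\Lambda$ and $\Lambda\le\Lambda_\kappa+(\Lambda-\kappa)_+$.

Since $\mathbb D_0e^\Lambda\le1$, Jensen's inequality gives $\mathbb D_0\Lambda_\kappa\le\log(1+e^{-\kappa})$. On the event of Step 3, therefore,

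$$\mathbb D_U\Lambda_\kappa\le e^{-\kappa}+\kappa H^{-3/4+c}.$$

For the tail, write $\Lambda=\log(\hat p/Q_\omega)+\log(Q_\omega/Q_\nu)$. Since $\mathbb E[\hat p/Q_\omega]\le1$,

$$\mathbb D_U(\Lambda-\kappa)_+\le e^{-\kappa/2}+\mathbb E\big(\log(Q_\omega/Q_\nu)-\kappa/2\big)_+.$$

The right side does not depend on $H$, $U$ or $\hat p$. It tends to zero as $\kappa\to\infty$, because $I(\omega;y)<\infty$. Choosing first $\kappa$ and then $H$ large gives $\mathbb D_U\Lambda\le\varepsilon/2$.

*Step 5, plug-ins.* By (6), $\mathbb E[\psi\mid y]=e_1$. For a log-concave likelihood, conditional Jensen shows that $p(y\mid W\psi)$ scores no better than the constant predictive $p(y\mid We_1)$. That predictive scores no better than $Q_\nu$, whose regret is $\Delta(\nu)$. ∎

**Proof of Theorem 1(c) (Unlimited computation).** For any belief, clip each $u^\top m$ to $[-2b,2b]$ and each $u^\top Vu$ to $[0,4b^2]$. Recover $(m,V)$ from the clipped values by the linear polarisation formulas, and project onto the convex set $\Theta$. The result $\tilde\theta_q(\psi)$ equals $\theta_q(\psi)$ whenever the latter lies in $\Theta$.

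Choose $\hat q$ to maximise $\sum_n\log P_{\tilde\theta_q(\psi_n)}(y_n)$ to within one. Symmetrisation gives

$$\mathbb E\operatorname{Reg}\le\frac1N+\frac2N\,\mathbb E\sup_q\sum_n\epsilon_n\log\frac{P_{\tilde\theta_q(\psi_n)}(y_n)}{P_0(y_n)}.$$

For a standard Gaussian $\zeta$, let $\pi(v)=\mathbb E\min(v\zeta^2,4b^2)$. This function is increasing, and $\pi'\ge\mathbb E[\zeta^2;|\zeta|<1]$ on $[0,4b^2]$. So $\min(v,4b^2)$ is a Lipschitz function of $\pi(v)$. By (R2), each log ratio above is therefore $CG(y_n)$-Lipschitz in the coordinates

$$\int_{-2b}^{2b}\mathbf 1\{u^\top m>s\}\,\mathrm ds\qquad\text{and}\qquad\pi(u^\top Vu)=2\int_0^{4b^2}\Pr_{W\sim q}\big(u^\top(W-\mathbb EW)\psi>\sqrt s\big)\,\mathrm ds.$$

As a function of $\psi$, each coordinate is a mixture of halfspace indicators with fixed total mass. Mixing does not increase the supremum of a linear functional. The two parts of (F4) bound the expected supremum by $C\,\mathbb E(H\sum_nG(y_n)^2)^{1/2}\le C\sqrt{HN}$. ∎

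### B.3 The Instances (Section 3.3)

**Regularity.** Condition (R2) holds with $G=C(1+y^2)$ for the Gaussian likelihood. It holds with constant $G$ for the logistic and probit likelihoods.

For the Poisson likelihood put $\lambda=e^f$. For $v>0$, let $\mathbb E_y$ denote expectation under the density proportional to $p(y\mid f)\mathcal N(f;m,v)$. Then

$$\partial_m\log P_\theta=\mathbb E_y[y-\lambda],\qquad\partial_v\log P_\theta=\tfrac12\mathbb E_y[(y-\lambda)^2-\lambda].$$

Integration by parts gives

$$\mathbb E_y[\lambda+(\lambda-e^m)(y-\lambda)]=\mathbb E_y[(\lambda-e^m)(f-m)]/v\ge0.$$

Thus $\mathbb E_y\lambda^2\le(1+y+e^m)\,\mathbb E_y\lambda$, and so $\mathbb E_y\lambda^2\le(1+y+e^m)^2$. This gives the Lipschitz bound with $G=C(1+y)^2$, and it extends to $v=0$ by continuity. The moments of $y$ are bounded on $\Theta$, so (R2) holds.

In each case, continuity of $P_\theta$ in $L^1$ follows from Scheffé's lemma.

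**Proof of Corollary 1 (Gaussian and Poisson instances).** Use the coordinates $T=(m,m^2+v)$. They are bi-Lipschitz in $\theta$ and range over the convex set $\mathcal T=\{T:T_1^2\le T_2\le b^2\}$. Since $|P-P'|\le(P+P')|\log(P/P')|$, (R2) gives a constant $L$ with

$$\mathrm{KL}(P_T\|P_{T'})\le\int(P_T-P_{T'})\log\frac{P_T}{P_{T'}}\le L|T-T'|^2.\tag{8}$$

*Step 1, a monotone statistic.* Let $\mathcal L$ be the closure in $C^1(\mathcal T)$ of the linear space of functions $T\mapsto\mathbb E_{P_T}k$ with $k$ bounded. We show that $T_1,T_2\in\mathcal L$.

For the Gaussian likelihood, take $k=\sin(ay)/a$ and $k=2(1-\cos ay)/a^2-\sigma^2$, and let $a\to0$.

For the Poisson likelihood, put $E_a(T)=\mathbb E\,e^{-a\lambda}$, where $\log\lambda\sim\mathcal N(m,v)$. For $0<a<1$ we have $E_a=\mathbb E_{P_T}(1-a)^y\in\mathcal L$.

The map $a\mapsto\exp(-ae^f)$ is holomorphic from $\{\operatorname{Re}a>0\}$ into the functions of $f$ that are bounded together with their first two derivatives. Under a Gaussian expectation, $\partial_m$ acts as $\partial_f$ and $\partial_v$ as $\frac12\partial_f^2$. So $a\mapsto E_a$ is analytic into $C^1(\mathcal T)$. The identity theorem in the quotient by $\mathcal L$ gives $E_a\in\mathcal L$ for every $a>0$.

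All negative moments of $\lambda$ are bounded on $\mathcal T$, so $\|E_a\|_{C^1}\le C_j\min(1,a^{-j})$ for every $j$. Hence for $s>0$ the integral

$$\frac1{\Gamma(s)}\int_0^\infty a^{s-1}E_a\,\mathrm da=\mathbb E\lambda^{-s}=e^{-sm+s^2v/2}$$

converges in $C^1(\mathcal T)$ and lies in $\mathcal L$. Its first two derivatives at $s=0^+$ are $-T_1$ and $T_2$, so these lie in $\mathcal L$ too.

In both cases we obtain a bounded $k$ with values in $\mathbb R^2$ such that $\Psi(T)=\mathbb E_{P_T}k$ has Jacobian within $1/2$ of the identity in operator norm. Since $\mathcal T$ is convex,

$$\langle\Psi(T)-\Psi(T'),T-T'\rangle\ge\tfrac12|T-T'|^2.\tag{9}$$

*Step 2, an exact update rule.* Write the affine relation between $T$ and $\varphi$ as $T=B\varphi+T_0$. For $\tau\in[0,2R]^J$, put $T_\tau=B\tau+T_0$ and let $\tilde T$ be its projection onto $\mathcal T$. Let $e$ be the unit vector along $\tilde T-T_\tau$, or zero if these points agree. Define

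$$p_\tau=P_{\tilde T},\qquad g_\tau(y)=B^\top\big[2L(k(y)-\Psi(\tilde T))+4L\|k\|_\infty e\big].$$

Split $T-T_\tau=(T-\tilde T)+(\tilde T-T_\tau)$. We have $\langle e,T-\tilde T\rangle\ge0$ by the projection property, and $|\Psi(T)-\Psi(\tilde T)|\le2\|k\|_\infty$. Together with (8) and (9), these give

$$\langle\mathbb E_{P_T}g_\tau,\varphi-\tau\rangle\ge L|T-\tilde T|^2\ge\mathrm{KL}(P_T\|p_\tau).$$

Outside the cube use Step 3 of the proof of Lemma 1. Then (3) holds everywhere with $\beta+\varepsilon$ replaced by $0$, and $M$ is finite.

Average this inequality over a blind $\nu$ with $\tau=\mathbb E_\nu\varphi$. The right side vanishes and the left side is at least $\Delta(\nu)$, so $\beta=0$. The proof of Theorem 1(a), run with this rule, gives the rate in (a).

*Step 3, the lower bound.* We use Assouad's method. Put $n=\lceil\sqrt{N/H}\rceil$, which is at most $H/2$. For signs $s_{ij}$, independent standard Gaussians $\zeta_i$ and a constant $\kappa\in(0,1]$, define a belief by

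$$w_i=\frac b2\zeta_i\quad(i\le n),\qquad w_j=\frac{b\kappa}{2\sqrt n}\sum_{i\le n}s_{ij}\zeta_i\quad(j>n).$$

Let $\psi$ be uniform on the vectors $e_i+e_j$ with $i\le n<j$. At such an input,

$$m=0,\qquad v=\frac{b^2}4\Big(1+\kappa^2+\frac{2\kappa s_{ij}}{\sqrt n}\Big)\le b^2.$$

Flipping one sign changes the label law at one input only. By (8), the KL divergence between the two sample laws is at most $C\kappa^2N/(n^2H)$. For small $\kappa$ this is at most $1/2$, so their total variation distance is at most $1/2$.

By (9) and the boundedness of $k$, the two label laws at that input are at total variation distance at least $1/(C\sqrt n)$. By Pinsker's inequality, their KL divergences to any prediction sum to at least $1/(Cn)$. Averaging over signs and inputs gives expected regret at least $1/(Cn)$, which proves (b). ∎

**Proof of Corollary 2 (Bernoulli instance).** Here $\Delta(\nu)=I(\theta;y)\le\log2$, and $\beta$ is nondecreasing in $b$. Fix $\bar p\in(1/2,1)$. For a scale $s>0$ put

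$$z_s(m,v)=\big(P_{(sm,s^2v)}(1)-\bar p\big)\,(1,m,m^2,v).$$

Suppose a probability measure integrates $z_s$ to zero. After rescaling by $s$, the label then has mean $\bar p$ and is uncorrelated with $(m,m^2,v)$. For a binary label this is blindness.

*Step 1, the limit vectors span positively.* For $(m,v)\ne0$, the vector $z_s$ converges as $s\to\infty$ to

$$z_\infty=\big(\Phi(m/\sqrt v)-\bar p\big)(1,m,m^2,v).$$

Here $\Phi$ is the standard normal distribution function, and $\Phi(m/\sqrt v)$ is read as $\mathbf 1\{m>0\}$ when $v=0$.

Suppose that for all $(m,v)\neq 0$,

$$\big(\Phi(m/\sqrt v)-\bar p\big)(a_0+a_1m+a_2m^2+a_3v)\ge0.$$

Taking $v=0$ and $m\to\pm\infty$ forces $a_2=0$. The first factor changes sign across the curve $m=\Phi^{-1}(\bar p)\sqrt v$, so the second vanishes on it:

$$a_0+a_1\Phi^{-1}(\bar p)\sqrt v+a_3v=0\qquad\text{for all }v>0.$$

Since $\Phi^{-1}(\bar p)>0$, all the coefficients vanish.

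Thus no closed halfspace through the origin contains every $z_\infty$. There are therefore finitely many points $\theta_i$ such that the convex hull of the $z_\infty(\theta_i)$ has the origin in its interior. For all large $s$, the convex hull of the $z_s(\theta_i)$ contains a fixed ball around the origin.

*Step 2, the mixture.* Put mass $\bar p$ at $(s^{-1/2},0)$ and mass $1-\bar p$ at $(-s^{-1/2},0)$. The actual outputs there are $\pm\sqrt s$, so the labels become deterministic. The integral of $z_s$ tends to

$$\big(\bar p(1-\bar p)-(1-\bar p)\bar p,\ 0,\ 0,\ 0\big)=0.$$

By Step 1, this integral is cancelled exactly by adding total mass $o(1)$ at the points $\theta_i$.

After normalising, we have a blind mixture of range $O(s)$. Its label has mean $\bar p$, and the conditional entropy of the label tends to zero. Hence $\lim_{b\to\infty}\beta$ is at least the binary entropy of $\bar p$. Let $\bar p\downarrow1/2$. ∎

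**Proof of Corollary 3 (Nearly representable noise).** Choose variances $\sigma^2\le V_1<\dots<V_n$. Draw $i$ uniformly and $y\sim\mathcal N(0,V_i)$. As the ratios $V_{i+1}/V_i$ grow, the index can be read from $|y|$ with vanishing error, so $I(i;y)\to\log n$. Fix $n$ and the variances so that $I(i;y)>\Delta_1+1$.

For $0<\delta'\le\min(\delta,1/2)$, give the belief the moments $m=0$ and

$$v=\begin{cases}V_i-\sigma^2&\text{with probability }1-\delta',\\V_i-\sigma^2+(V_n-V_i)/\delta'&\text{with probability }\delta'.\end{cases}$$

The choice is made independently of $(i,y)$. The pairs $(i,v)$ form a finite family at the range $b^2=V_n(1+1/\delta')$.

We have $\mathbb E[v\mid i]=V_n-\sigma^2$ for every $i$. The label depends on the type only through $i$, so the mixture is blind and $I(\omega;y)=I(i;y)$.

The representation gap is zero in the first case. In the second it is at most half the logarithm of the ratio of the predicted variance to the true one. Therefore

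$$\mathbb E\,r\le\frac{\delta'}2\log\Big(1+\frac{V_n}{\delta'\sigma^2}\Big),$$

which tends to zero as $\delta'\to0$. For small $\delta'$ we get $\mathbb E\,r\le\min(\delta,1/2)$ and $\Delta(\nu)>\Delta_1+1/2$. Apply the proof of Theorem 1(b) to this mixture. ∎
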